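\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\ts}{\theta^\star}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Sample Complexity of\\ Best Assortment Identification in Multinomial Logit Bandits}
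\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit best assortment identification in multinomial logit (MNL) bandits with linear utilities. Lee and Oh (2026) proved that their design-based algorithm uses $\Ot(d\log(N/\delta)/\Delta^2)$ samples to leading order, for $N$ items in dimension $d$, revenue gap $\Delta$, and failure probability $\delta$. We give a simpler proof of their full theorem, with the algorithm and its constants unchanged. It rests on two observations: (i) the maximum likelihood estimator obeys a linearization inequality that holds for every dataset, so no localization step is needed, and (ii) a change in revenue is exactly a covariance, which gives both the correctness of the stopping rule and the bound on the stopping time. One argument covers uniform and non-uniform revenues, and it also reduces the lower-order term.
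\end{abstract}

\section{Introduction}

This paper concerns fixed-confidence pure exploration in MNL bandits with linear utilities. A learner offers sets of at most $K$ out of $N$ items, sees one choice per offer, and must name the set of highest expected revenue with probability at least $1-\delta$. \citet{lee2026} gave an algorithm for this task based on G-optimal design. Their main result (Theorem~4.4, extended in Theorem~C.1) states that, with probability at least $1-\delta$, it returns the right set after
\begin{equation}\label{eq:target}
\Ot\left(d\left(\log\frac N\delta+B^2\right)\left(\frac1{\Delta^2}+\frac1{\kappa\Delta}\right)+T_w\right)
\end{equation}
rounds. Here $B$ bounds the norm of the parameter, $\kappa$ is a curvature constant, and $T_w$ is the length of the warm-up. For uniform revenues, the term $1/\Delta^2$ gains a factor $\min\{1,e^B/K\}$.

The analysis has to deal with two nonlinear maps. The first takes the score to the maximum likelihood estimator (MLE). The original proof shows that the MLE is near the true parameter, expands around that parameter, solves for the largest utility error, and substitutes the result back. The second takes utilities to revenues. There the original proof differentiates along a path and compares variances and covariance matrices at every point of the path.

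We treat each map with a single inequality or identity. Apart from elementary algebra, we use only Bernstein's inequality, a net of the sphere, and the matrix Chernoff bound, all stated in Appendix~\ref{app:tools}. No lemma of \citet{lee2026} is assumed. The simplifications are the following.

\begin{itemize}
\item \textbf{No localization:} The whitened MLE error equals $G^{-1}$ times the whitened score, where $G$ is an averaged Hessian. The spectrum of $G^{-1}$ lies in an interval that contains $1$ and whose length is exactly the largest pairwise utility error, however large that error is (Lemma~\ref{lem:linear}). The confidence bound then takes one rearrangement.

\item \textbf{No path argument for revenues:} Changing the utilities tilts the choice distribution exponentially. The resulting covariance identity (Lemma~\ref{lem:tilt}) controls both the sign and the size of the revenue error.

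\item \textbf{One horizon and one case:} We apply the standard matrix Chernoff bound at a single round, in place of a regularized version at every round. We also bound the revenue variance of an assortment through its own gap, which removes the separate analysis of uniform revenues (Theorem~\ref{thm:main}).
\end{itemize}

\section{Related Work}

\textbf{Best assortment identification.}\ \
The algorithm and the bound~\eqref{eq:target} are due to \citet{lee2026}, and theirs is the only earlier proof we know. We keep its outline: condition on the nominal parameter, estimate pairwise utility differences, convert these estimates into a trace that the design controls, and verify the confidence check from the warm-up and singleton offers. The variance comparison in Lemma~\ref{lem:tilt}(a) also appears there. The monotonicity of optimal assortments (Lemma~\ref{lem:mono}) is due to \citet[Lemma~A.3]{agrawal2019}.

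\medskip\noindent
\textbf{Fixed-design confidence bounds.}\ \
\citet{li2017} obtained directional bounds for generalized linear models by splitting the MLE error into a linear term and a remainder. For the logistic model, \citet{jun2021} combined this with Bernstein's inequality, a covering argument, and an implicit inequality for the largest utility error. We use all of these ideas. Versions for the MNL model are given by \citet{han2025}, \citet{zhang2026}, and \citet{lee2026}. The bounds we use on the averaged Hessian $G$ belong to the theory of generalized self-concordance \citep{bach2010,sun2019}, and the lower bound is a familiar tool in logistic bandits \citep{faury2020}. Our departure is in the remainder. \citet{jun2021} and \citet{lee2026} estimate it through $\|G-I\|$, for which self-concordance gives a bound exponential in the unknown error. We use $\|G^{-1}-I\|$, for which the bound is linear.

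\section{MNL Model and Optimal Design}\label{sec:model}

\subsection{Notations}

We write $[N]=\{1,\dots,N\}$, $\|x\|_A=(x^\top Ax)^{1/2}$, $I$ for the $d\times d$ identity, and $\preceq$ for the positive semidefinite order. Throughout, $N\ge2$ and $1\le K\le N$. The family of assortments is $\Scal=\{S\subseteq[N]:|S|\le K\}$, and $S_+=S\cup\{0\}$, where $0$ is the outside option.

\subsection{MNL Model and Exponential Tilting}

\textbf{Choices and loss.}\ \
Item $i$ has a known feature $a_i\in\RR^d$ and a known revenue $r_i\in[0,1]$, with $a_0=0$ and $r_0=0$. When $S$ is offered, outcome $i\in S_+$ occurs with probability $p(i|S,\ts)$, where $\ts$ is unknown and
\[
p(i|S,\theta)=\frac{\exp(a_i^\top\theta)}{\sum_{j\in S_+}\exp(a_j^\top\theta)}.
\]
We make the same assumptions as \citet{lee2026}.

\begin{assumption}\label{ass}
The features span $\RR^d$ (so $d\le N$), each has $\|a_i\|_2\le1$, and $\|\ts\|_2\le B$.
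\end{assumption}

The Fisher information is the covariance matrix of the chosen feature. With $p_i=p(i|S,\theta)$, the identity $\Var_pf=\frac12\sum_{i,j}p_ip_j(f_i-f_j)^2$ puts it in the form
\begin{equation}\label{eq:fisher}
\Ical_\theta(S)=\frac12\sum_{i,j\in S_+}p_ip_j\,(a_i-a_j)(a_i-a_j)^\top.
\end{equation}
For data $\Dcal=\{(S_s,i_s)\}_s$, the regularized loss and its Hessian are
\[
\Lcal_\Dcal(\theta)=-\sum_s\log p(i_s|S_s,\theta)+\tfrac12\|\theta\|_2^2,
\qquad
H_\Dcal(\theta)=I+\sum_s\Ical_\theta(S_s).
\]
The regularization weight is $1$, as in the original theorem. By the MLE we mean the minimizer of $\Lcal_\Dcal$ over $\RR^d$.

\medskip\noindent
\textbf{Changing the utilities.}\ \
Adding $z_i$ to the utility of each outcome $i$ turns the choice distribution $p$ into $q\propto pe^z$.

\begin{lemma}[Exponential tilting]\label{lem:tilt}
Let $p$ be a positive distribution on a finite set, let $z$ be a function with $\max z-\min z\le m$, and let $q=pe^z/\EE_pe^z$. For every real function $f$,
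\begin{enumerate}[label=(\alph*)]
\item $e^{-m}\Var_pf\le\Var_qf\le e^m\Var_pf$;
\item $\EE_qf-\EE_pf=\EE_p\big[(f-\EE_pf)(e^z-1)\big]\big/\EE_pe^z$;
\item $(\EE_qf-\EE_pf)^2\le e^{2m}\Var_pf\,\Var_pz$.
\end{enumerate}
\end{lemma}

See Appendix~\ref{app:tilt} for the proof. For $v\in\RR^d$, let $\omega(v)=\max_{0\le i,j\le N}(a_i-a_j)^\top v$. Part (a), applied to linear functions of the feature, gives
\begin{equation}\label{eq:compare}
e^{-\omega(v)}\Ical_\theta(S)\preceq\Ical_{\theta+v}(S)\preceq e^{\omega(v)}\Ical_\theta(S),
\quad\text{and likewise for }H_\Dcal.
\end{equation}

\subsection{Global Linearization of the MLE}

The next lemma is deterministic and has no smallness hypothesis.

\begin{lemma}[Global linearization]\label{lem:linear}
Let $\Dcal$ be any dataset, $\hth$ its MLE, and $H=H_\Dcal(\ts)$. Put
\[
x=H^{1/2}(\hth-\ts),\qquad y=-H^{-1/2}\nabla\Lcal_\Dcal(\ts).
\]
Then $\|x-y\|_2\le\omega(\hth-\ts)\,\|y\|_2$.
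\end{lemma}

See Appendix~\ref{app:linear} for the proof.

\subsection{Frank--Wolfe Design with a MILP Oracle}\label{sec:design}

Fix a parameter $\theta_0$. For a distribution $\pi$ on $\Scal$, put
\[
M(\pi)=\EE_{S\sim\pi}\,\Ical_{\theta_0}(S),\qquad
g(\pi)=\max_{S\in\Scal}\tr\big(M(\pi)^{-1}\Ical_{\theta_0}(S)\big).
\]
The design routine of \citet{lee2026} has tolerances $\epsilon\in(0,1]$ and $\epsilon_{\rm LMO}\in[0,\epsilon d/2]$, and starts from any $\pi$ with $M(\pi)\succ0$. In each iteration, a solver for mixed-integer linear programs (MILPs) returns an assortment $\widehat S$ whose trace $\widehat g$ is certified to satisfy $\widehat g\ge g(\pi)-\epsilon_{\rm LMO}$. If $\widehat g\le(1+\epsilon)d-\epsilon_{\rm LMO}$, the routine outputs $\pi$. Otherwise it moves to the maximizer of $\det M$ on the segment from $\pi$ to the point mass at $\widehat S$.

We need only the following part of their analysis of this routine, and we reprove it in Appendix~\ref{app:design}.

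\begin{proposition}[Design guarantee]\label{prop:design}
The maximization defining $g(\pi)$ is equivalent to a $0$--$1$ MILP of size polynomial in $N$. With any such formulation, the routine terminates, and its output satisfies $g(\widehat\pi)\le(1+\epsilon)d\le2d$.
\end{proposition}

\section{Best Assortment Identification}\label{sec:bsi}

For utilities $u=(u_0,\dots,u_N)$ with $u_0=0$, let
\[
R_u(S)=\frac{\sum_{i\in S_+}e^{u_i}r_i}{\sum_{i\in S_+}e^{u_i}}.
\]
The true revenue $R(S)$ corresponds to $u_i=a_i^\top\ts$. It is assumed to have a unique maximizer $S^\star$ in $\Scal$. Set
\[
R_1=R(S^\star),\qquad R_2=\max_{S\ne S^\star}R(S),\qquad\Delta=R_1-R_2,\qquad\sigma^2=R_1(1-R_2).
\]
Both $\Delta$ and $\sigma^2$ lie in $(0,1]$. Let $\kappa$ be the minimum of $p(i|S,\ts)\,p(0|S,\ts)$ over $i\in S\in\Scal$, and let $\kappa_1$ be the same minimum over singletons $S$. Then $\max\{\kappa,e^{-B}/4\}\le\kappa_1\le1/4$.

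\medskip\noindent
\textbf{Confidence bound.}\ \
Write $L(\eta)=\log(4(N+1)^2/\eta)$. The following form of the pairwise bound of \citet[Lemma~C.2]{lee2026} is derived from Lemma~\ref{lem:linear} in Appendix~\ref{app:lemmas}.

\begin{lemma}[Pairwise confidence]\label{lem:conf}
Let $\Dcal$ consist of fixed assortments and independent choices drawn under $\ts$. Let $\hth$ be its MLE and $H=H_\Dcal(\ts)$. For $\eta\in(0,1)$, put $L=L(\eta)$ and $Q=\sqrt{d+L+B^2}$. If $\max_i\|a_i\|_{H^{-1}}\le1/(32Q)$, then with probability at least $1-\eta$ we have $\omega(\hth-\ts)\le1/2$ and
\[
|(a_i-a_j)^\top(\hth-\ts)|\le\big(4\sqrt L+2B\big)\|a_i-a_j\|_{H^{-1}}\qquad(0\le i,j\le N).
\]
\end{lemma}

\subsection{Algorithm}\label{sec:alg}

We recall Algorithm~2 of \citet{lee2026} with its original constants.

\medskip\noindent
\textbf{Step 1: Warm-up.}\ \
Let $L_w=L(\delta/4)$ and $\zeta^2=2^{-20}\kappa/\max\{dL_w,B^2\}$. Write $V_t=I+\sum_{s\le t}\sum_{i\in S_s}a_ia_i^\top$. As long as some item has $\|a_i\|_{V_t^{-1}}>\zeta$, pick an assortment containing such an item, without using any feedback, and offer it twice. The first response goes into a dataset $\Dcal_w$ and the second into $\Dcal_w'$. The number $T_w$ of these rounds is finite, because $(1+\zeta^2)^t\le\det V_t\le(1+tK)^d$ during the warm-up.

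\medskip\noindent
\textbf{Step 2: Nominal parameter.}\ \
Let $\theta_0$ be the MLE of $\Dcal_w'$.

\medskip\noindent
\textbf{Step 3: Design.}\ \
Compute $\widehat\pi$ at $\theta_0$ as in Section~\ref{sec:design}.

\medskip\noindent
\textbf{Step 4: Sampling and stopping.}\ \
In rounds $t>T_w$, offer independent draws $S_t\sim\widehat\pi$. For $t\ge T_w$, let $\Dcal_t$ consist of $\Dcal_w$ and these observations up to round $t$, with MLE $\hth_t$ and Hessian $H_t$. Abbreviate $\|v\|_{(t)}=\|v\|_{H_t(\theta_0)^{-1}}$, and set
\[
\delta_t=\frac{\delta}{8(t+1)^2},\quad L_t=L(\delta_t),\quad\beta_t=36\sqrt{L_t}+64B,\quad
u^\pm_{t,i}=a_i^\top\hth_t\pm\sqrt2\,\beta_t\|a_i\|_{(t)}.
\]
Let $R_t^\pm=R_{u_t^\pm}$, and let $\widehat S_t$ maximize $R_t^-$ over $\Scal$. Call a round $t\ge T_w$ \emph{admissible} if it passes the confidence check
\begin{equation}\label{eq:check}
(d\log9+L_t+B^2)\max_i\|a_i\|_{(t)}^2\le2^{-16}.
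\end{equation}
The algorithm returns $\widehat S_\tau$, where $\tau$ is the first admissible round $t$ with
\begin{equation}\label{eq:stop}
R_t^-(\widehat S_t)>\max_{S\ne\widehat S_t}R_t^+(S).
\end{equation}
It observes $\tau+T_w\le2\tau$ choices in total.

\subsection{Sample Complexity}

\begin{theorem}[Sample complexity]\label{thm:main}
Suppose that Assumption~\ref{ass} holds, let $\delta\in(0,1)$, and put
\[
\Gamma=d\left(\frac{\sigma^2}{\Delta^2}+\frac1{\kappa_1}\right).
\]
With probability at least $1-\delta$, the algorithm of Section~\ref{sec:alg} returns $S^\star$ and
\[
\tau\le2T_w+C\,\Gamma\left(\log\frac{N\Gamma}{\delta}+B^2\right),
\]
where $C$ is an absolute constant.
\end{theorem}

\noindent
\textbf{Discussion of Theorem~\ref{thm:main}.}\ \
Since $\sigma^2\le1$ and $1/\kappa_1\le1/(\kappa\Delta)$, the theorem gives~\eqref{eq:target}. If $r_i=1$ for all $i\in[N]$, adding an item strictly raises the revenue, so no assortment of size $K-1$ is optimal. Hence
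\[
\sigma^2\le1-R_2\le\frac1{1+(K-1)e^{-B}}\le\min\Big\{1,\frac{e^B}K\Big\},
\]
which is the improvement for uniform revenues. Thus Theorem~\ref{thm:main} contains Theorems~4.4 and~C.1 of \citet{lee2026}. It also replaces $1/(\kappa\Delta)$ by $1/\kappa_1\le4e^B$. We regard this as a by-product, since the corresponding term enters their revenue bound only as slack. The proof is in Appendix~\ref{app:main}.

\begin{remark}[Other designs]
The proof uses only that $\widehat\pi$ is computed from $\theta_0$ and the features, and that $g(\widehat\pi)\le2d$. If instead $g(\widehat\pi)\le2cd$ with $c\ge1$, it goes through with $c\Gamma$ in place of $\Gamma$. In particular, it applies to the lifted design of \citet{lee2026}.
\end{remark}

\section{Conclusion}

We reproved the sample complexity theorem of \citet{lee2026} without localizing the MLE and without differentiating the revenue. Lemma~\ref{lem:linear} uses nothing about the loss beyond the Hessian comparison~\eqref{eq:compare}, so it applies to any strongly convex loss that satisfies such a comparison for some seminorm $\omega$.

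\begin{thebibliography}{99}

\bibitem[Agrawal et~al.(2019)]{agrawal2019}
S.~Agrawal, V.~Avadhanula, V.~Goyal, and A.~Zeevi.
MNL-bandit: A dynamic learning approach to assortment selection.
\emph{Operations Research}, 67(5):1453--1485, 2019.

\bibitem[Bach(2010)]{bach2010}
F.~Bach.
Self-concordant analysis for logistic regression.
\emph{Electronic Journal of Statistics}, 4:384--414, 2010.

\bibitem[Charnes and Cooper(1962)]{charnes1962}
A.~Charnes and W.~W. Cooper.
Programming with linear fractional functionals.
\emph{Naval Research Logistics Quarterly}, 9:181--186, 1962.

\bibitem[Faury et~al.(2020)]{faury2020}
L.~Faury, M.~Abeille, C.~Calauz\`enes, and O.~Fercoq.
Improved optimistic algorithms for logistic bandits.
In \emph{ICML}, 2020.

\bibitem[Han et~al.(2025)]{han2025}
Y.~Han, J.~Blanchet, and Z.~Zhou.
Improved confidence regions and optimal algorithms for online and offline linear MNL bandits.
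In \emph{NeurIPS}, 2025.

\bibitem[Jun et~al.(2021)]{jun2021}
K.-S. Jun, L.~Jain, B.~Mason, and H.~Nassif.
Improved confidence bounds for the linear logistic model and applications to bandits.
In \emph{ICML}, 2021. arXiv:2011.11222.

\bibitem[Lee and Oh(2026)]{lee2026}
J.~Lee and M.-h. Oh.
Optimal design for multinomial logit model with applications to best assortment identification.
In \emph{ICML}, 2026. arXiv:2605.25592.

\bibitem[Li et~al.(2017)]{li2017}
L.~Li, Y.~Lu, and D.~Zhou.
Provably optimal algorithms for generalized linear contextual bandits.
In \emph{ICML}, 2017.

\bibitem[Sun and Tran-Dinh(2019)]{sun2019}
T.~Sun and Q.~Tran-Dinh.
Generalized self-concordant functions: A recipe for Newton-type methods.
\emph{Mathematical Programming}, 178:145--213, 2019.

\bibitem[Tropp(2012)]{tropp2012}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

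\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem[Zhang et~al.(2026)]{zhang2026}
Y.~Zhang, Y.~Han, H.~Shan, J.~Blanchet, and Z.~Zhou.
Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing.
arXiv:2604.19008, 2026.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Supplementary Material for Section~\ref{sec:model}}

\subsection{Proof of Lemma~\ref{lem:tilt}}\label{app:tilt}

\begin{proof}
The ratio $w=q/p=e^z/\EE_pe^z$ takes values in $[e^{-m},e^m]$. This gives (a), because $\Var f=\min_c\EE(f-c)^2$. Next,
\[
\EE_qf-\EE_pf=\EE_p\big[(f-\EE_pf)\,w\big]=\Cov_p(f,w).
\]
Subtracting the constant $1/\EE_pe^z$ from $w$ gives (b). Finally, $\log w_i-\log w_j=z_i-z_j$ and $w\le e^m$, so $|w_i-w_j|\le e^m|z_i-z_j|$. Hence $\Var_pw\le e^{2m}\Var_pz$, and Cauchy--Schwarz gives (c).
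\end{proof}

\subsection{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

\begin{proof}
Let $m=\omega(\hth-\ts)$. Since $\nabla\Lcal_\Dcal(\hth)=0$, we have $y=Gx$ for the symmetric matrix
\[
G=\int_0^1H^{-1/2}\,H_\Dcal\big(\ts+s(\hth-\ts)\big)\,H^{-1/2}\,ds.
\]
By~\eqref{eq:compare}, the integrand lies between $e^{-sm}I$ and $e^{sm}I$. If $m=0$, then $G=I$ and we are done. Otherwise, integrating and inverting shows that the eigenvalues of $G^{-1}$ lie in
\[
\left[\frac m{e^m-1},\ \frac{m\,e^m}{e^m-1}\right].
\]
This interval contains $1$ and has length $m$. Therefore $\|x-y\|_2=\|(G^{-1}-I)y\|_2\le m\|y\|_2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:design}}\label{app:design}

\begin{proof}
\textbf{The oracle.}\ \
Like \citet{lee2026}, we use the normalization of \citet{charnes1962} and the usual linearization of binary products. Our program has more variables than theirs but is quicker to verify. Put $w_i=\exp(a_i^\top\theta_0)$ and $b_0=1$. Take variables $b_1,\dots,b_N\in\{0,1\}$, $\alpha\in[0,1]$, and $\alpha_{ij}$ for $0\le i,j\le N$, subject to
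\[
\sum_{i=1}^Nb_i\le K,\qquad
\max\{0,\alpha+b_i+b_j-2\}\le\alpha_{ij}\le\min\{\alpha,b_i,b_j\},\qquad
\sum_{i,j}w_iw_j\alpha_{ij}=1.
\]
These linear constraints say exactly that $b$ is the indicator of $S_+$ for some $S\in\Scal$, that $\alpha_{ij}=\alpha b_ib_j$, and that $\alpha=(\sum_{i\in S_+}w_i)^{-2}$, which is at most $1$. By~\eqref{eq:fisher}, the linear objective $\frac12\sum_{i,j}w_iw_j\|a_i-a_j\|^2_{M(\pi)^{-1}}\alpha_{ij}$ equals $\tr(M(\pi)^{-1}\Ical_{\theta_0}(S))$.

\medskip\noindent
\textbf{Termination.}\ \
If the routine does not stop at $\pi$, then $\widehat g>(1+\epsilon/2)d$. Since $\det(I+X)\ge1+\tr X$ for $X\succeq0$, a step of size $s/(1+s)$ multiplies $\det M$ by at least
\[
\frac{1+s(1+\epsilon/2)d}{(1+s)^d}.
\]
This exceeds $1$ for some small $s>0$ depending only on $d$ and $\epsilon$. The line search does at least as well, and $\det M$ is bounded, so the routine stops. At that point $g(\widehat\pi)\le\widehat g+\epsilon_{\rm LMO}\le(1+\epsilon)d$.
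\end{proof}

\section{Supplementary Material for Section~\ref{sec:bsi}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use one more fact, derived from Lemma~\ref{lem:tilt}(b) in Appendix~\ref{app:lemmas}.

\begin{lemma}[Monotonicity; \citealp{agrawal2019}]\label{lem:mono}
If $S$ maximizes $R_u$ over $\Scal$, and $u'\ge u$ coordinatewise with $u'_0=u_0=0$, then $R_{u'}(S)\ge R_u(S)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the warm-up assortments, which fixes $T_w$, and let the sampling in Step~4 of the algorithm continue forever. We will show that the algorithm stops by round $T=T_w+n$, where $n$ is any integer with
\begin{equation}\label{eq:n}
n\ge2^{11}\,\Gamma\beta_T^2.
\end{equation}
This suffices. Indeed, let $\Lambda=\log(N\Gamma/\delta)+B^2\ge1$. For $n\ge\max\{T_w,\Gamma\Lambda\}$ we have $T+1\le3n$, and so $\beta_T^2=\mathcal O(\Lambda+\log n)=\mathcal O\big(\Lambda+\log\frac n{\Gamma\Lambda}\big)$. Hence $n=\max\{T_w,\lceil C'\Gamma\Lambda\rceil\}$ satisfies~\eqref{eq:n} for a large absolute constant $C'$.

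\medskip\noindent
\textbf{Step 1: Three events.}\ \
Keeping only the pairs that contain $0$ in~\eqref{eq:fisher} gives $\Ical_{\ts}(S)\succeq\kappa\sum_{i\in S}a_ia_i^\top$. So $H_t(\ts)\succeq\kappa V_{T_w}$ for $t\ge T_w$, and
\begin{equation}\label{eq:warm}
\max\{dL_w,B^2\}\,\|a_i\|^2_{H_t(\ts)^{-1}}\le2^{-20}.
\end{equation}
The dataset $\Dcal_w'$ has Hessian $H_{T_w}$, and $d+L_w+B^2\le3\max\{dL_w,B^2\}$. Lemma~\ref{lem:conf} therefore applies to it and gives $\omega(\theta_0-\ts)\le1/2$, except with probability $\delta/4$. Condition on a value of $\Dcal_w'$ for which this holds, and on $\widehat\pi$. By~\eqref{eq:compare}, exchanging $\theta_0$ and $\ts$ changes each Fisher matrix and each Hessian by a factor of at most $2$.

Given also all the assortments, the admissible rounds are fixed and the choices in $\Dcal_t$ are independent draws under $\ts$. By~\eqref{eq:check} and the factor-$2$ comparison, Lemma~\ref{lem:conf} applies with $\eta=\delta_t$ in each admissible round. So, except with probability $\sum_{t\ge0}\delta_t<\delta/4$, every admissible round $t$ satisfies
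\begin{equation}\label{eq:pair}
|(a_i-a_j)^\top(\hth_t-\ts)|\le\sqrt2\,\beta_t\|a_i-a_j\|_{(t)}\qquad(0\le i,j\le N).
\end{equation}

Now consider the randomness of the assortments, and let $M=M(\widehat\pi)$. The $n$ matrices $M^{-1/2}\Ical_{\theta_0}(S_t)M^{-1/2}$ with $T_w<t\le T$ are independent and positive semidefinite. They have mean $I$ and, by Proposition~\ref{prop:design}, trace at most $2d$. Lemma~\ref{lem:chernoff} gives $H_T(\theta_0)\succeq nM/2$, except with probability $de^{-n/(16d)}\le Ne^{-L_T}\le\delta/4$. In that case
\begin{equation}\label{eq:trace}
\tr\big(H_T(\theta_0)^{-1}\Ical_{\ts}(S)\big)\le\frac{8d}n\le\frac{d}{2^8\,\Gamma\beta_T^2}\qquad(S\in\Scal).
\end{equation}
All three events hold with probability at least $1-\delta$. The rest of the proof is deterministic.

\medskip\noindent
\textbf{Step 2: Any output is correct.}\ \
In an admissible round, \eqref{eq:pair} with $j=0$ gives $u^-_{t,i}\le a_i^\top\ts\le u^+_{t,i}$. Two uses of Lemma~\ref{lem:mono} yield
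\[
R_t^-(\widehat S_t)\le R(\widehat S_t)\le R(S^\star)\le R_t^+(S^\star).
\]
So~\eqref{eq:stop} can hold only if $\widehat S_t=S^\star$.

\medskip\noindent
\textbf{Step 3: Round $T$ is admissible.}\ \
Since $\Ical_{\ts}(\{i\})\succeq\kappa_1a_ia_i^\top$ and $\Gamma\ge d/\kappa_1$, \eqref{eq:trace} gives
\begin{equation}\label{eq:single}
\beta_T\|a_i\|_{(T)}\le1/16.
\end{equation}
As $\beta_T^2\ge2^{10}L_T$, it follows that $L_T\|a_i\|_{(T)}^2\le2^{-18}$. Also $(d\log9+B^2)\|a_i\|_{(T)}^2\le2^{-18}$, by~\eqref{eq:warm}, the factor-$2$ comparison, and $\log9\le L_w$. Adding the two bounds proves~\eqref{eq:check}.

\medskip\noindent
\textbf{Step 4: The stopping rule holds in round $T$.}\ \
Fix a sign and let $z_i=u^\pm_{T,i}-a_i^\top\ts$. By~\eqref{eq:pair}, the reverse triangle inequality, and~\eqref{eq:single},
\[
|z_i-z_j|\le2\sqrt2\,\beta_T\|a_i-a_j\|_{(T)}\le1/2\qquad(0\le i,j\le N).
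\]
Fix $S\in\Scal$, and let $p=p(\cdot|S,\ts)$ and $\Delta_S=\max\{R_1-R(S),\Delta\}$. From~\eqref{eq:fisher}, \eqref{eq:trace}, and $\Gamma\ge d\sigma^2/\Delta^2$,
\[
\Var_pz=\frac12\sum_{i,j\in S_+}p_ip_j(z_i-z_j)^2\le8\beta_T^2\tr\big(H_T(\theta_0)^{-1}\Ical_{\ts}(S)\big)\le\frac{\Delta^2}{32\sigma^2}.
\]
Since $r_i\in[0,1]$, $\sigma^2=R_1(1-R_1+\Delta)$, and $\Delta_S\ge\Delta$,
\[
\Var_pr\le R(S)\big(1-R(S)\big)\le R_1(1-R_1+\Delta_S)\le\sigma^2\Delta_S/\Delta.
\]
Lemma~\ref{lem:tilt}(c) with $m=1/2$ now gives $\big(R_T^\pm(S)-R(S)\big)^2\le e\Delta\Delta_S/32<(\Delta_S/2)^2$. Consequently, for both signs and every $S\ne S^\star$,
\[
R_T^\pm(S)<R_1-\Delta_S/2\le R_1-\Delta/2<R_T^-(S^\star).
\]
Thus $\widehat S_T=S^\star$ and~\eqref{eq:stop} holds. Hence $\tau\le T$, and the output is $S^\star$ by Step~2.
\end{proof}

\subsection{Proofs of Lemmas for Theorem~\ref{thm:main}}\label{app:lemmas}

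\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Put $h=1/(16Q)$, so that $\|a_i-a_j\|_{H^{-1}}\le h$ for all $0\le i,j\le N$. Let $\Vcal$ be the set of unit vectors obtained by normalizing the nonzero vectors $H^{-1/2}(a_i-a_j)$. It is symmetric and has at most $(N+1)^2$ elements. Write $\|w\|_\Vcal=\max_{v\in\Vcal}v^\top w$, and note that $\|w\|_\Vcal\le\|w\|_2$. With $x$ and $y$ as in Lemma~\ref{lem:linear},
\begin{equation}\label{eq:dir}
|(a_i-a_j)^\top(\hth-\ts)|\le\|a_i-a_j\|_{H^{-1}}\|x\|_\Vcal.
\end{equation}
In particular $\omega(\hth-\ts)\le h\|x\|_\Vcal$, so Lemma~\ref{lem:linear} gives
\begin{equation}\label{eq:absorb}
\|x\|_\Vcal\le\|y\|_\Vcal+h\|y\|_2\,\|x\|_\Vcal.
\end{equation}

It remains to bound $y$. We have $y=\xi-H^{-1/2}\ts$, where $\|H^{-1/2}\ts\|_2\le B$ and $\xi=\sum_sH^{-1/2}(a_{i_s}-\EE a_{i_s})$. The summands of $\xi$ are independent and centered, and their covariances add up to $I-H^{-1}\preceq I$. Each is an average of vectors $H^{-1/2}(a_{i_s}-a_j)$, so its norm is at most $h$. By Lemma~\ref{lem:bernstein}, every unit vector $v$ satisfies
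\[
\PP(v^\top\xi>c)\le e^{-c^2/4}\qquad(0\le c\le3/h).
\]
Use this with $c=2\sqrt L$ on $\Vcal$, and with $c=3Q$ on the net of Lemma~\ref{lem:net}. Except with probability $(N+1)^2e^{-L}+5^de^{-9Q^2/4}\le\eta/4+e^{-L}\le\eta$, we get
\[
\|y\|_\Vcal\le2\sqrt L+B,\qquad\|y\|_2\le6Q+B\le7Q.
\]
Then $h\|y\|_2\le1/2$, and~\eqref{eq:absorb} yields $\|x\|_\Vcal\le4\sqrt L+2B\le6Q$. Both claims now follow from~\eqref{eq:dir}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Let $p$ be the choice distribution on $S_+$ under $u$. For $i\in S$, optimality of $S$ gives
\[
R_u(S)=p_ir_i+(1-p_i)R_u(S\setminus\{i\})\le p_ir_i+(1-p_i)R_u(S),
\]
so $r_i\ge R_u(S)$. Apply Lemma~\ref{lem:tilt}(b) with $f=r$ and $z=u'-u$. The term of the outside option vanishes, and all other terms are nonnegative.
\end{proof}

\subsection{Technical Lemmas}\label{app:tools}

\begin{lemma}[Bernstein's inequality; Theorem~2.8.4 of \citealp{vershynin2018}]\label{lem:bernstein}
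Let $X_s$ be finitely many independent centered real random variables with $|X_s|\le h$ and $\sum_s\EE X_s^2\le1$. Then $\PP(\sum_sX_s>c)\le\exp\big(-c^2/(2+2hc/3)\big)$ for all $c\ge0$. This is the one-sided form of the inequality.
\end{lemma}

\begin{lemma}[Net of the sphere; Corollary~4.2.13 of \citealp{vershynin2018}]\label{lem:net}
The unit sphere of $\RR^d$ has a $\frac12$-net $\mathcal N$ with at most $5^d$ points. Consequently, $\|\xi\|_2\le2\max_{v\in\mathcal N}v^\top\xi$ for every $\xi\in\RR^d$.
\end{lemma}

\begin{lemma}[Matrix Chernoff bound; Corollary~5.2 and Remark~5.3 of \citealp{tropp2012}]\label{lem:chernoff}
Let $X_1,\dots,X_n$ be independent random $d\times d$ matrices with $0\preceq X_s\preceq\rho I$ and $\EE X_s=I$. Then $\PP\big(\lambda_{\min}(\sum_sX_s)\le n/2\big)\le d\,e^{-n/(8\rho)}$.
\end{lemma}

\end{document}
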